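# Sharp Error Estimates for Relaxed and Unrelaxed Scalar Variational Problems

Claude

*Autonomous unpublished manuscript*

We study the energy error of piecewise affine finite elements on quasi-uniform meshes for non-convex scalar functionals $\int\varphi_0(x,u)+\varphi_1(x,\nabla u)\,dx$, without boundary conditions, in dimension $n\ge2$. The integrand is coercive with $p$-growth and locally Lipschitz in $u$, and $\varphi_1$ is $\alpha$-Hölder in $x$. The worst-case order of the unrelaxed method is exactly $\alpha/(1+2\alpha)$. Roubíček's Young-measure method has order $\alpha/(1+\alpha)$, which rises to $\alpha/(1+\alpha-s)$ if a relaxed solution lies in $W^{1+s,\infty}$, $0\le s\le\alpha$. These two orders are exact on meshes whose faces are uniformly transversal to one direction. On such meshes we also give three-dimensional double-well problems of unrelaxed orders $1/3$ and $2/5$, the second one polynomial in $x$.

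*Keywords:* Non-convex variational problem, Young measures, finite elements, lower bounds, microstructure.

*Mathematics Subject Classification:* 65N30, 65N15, 49J45.

## 1. Introduction

We consider the scalar variational problem

$$\text{minimize}\quad \Phi(u)=\int_\Omega \varphi_0(x,u(x))+\varphi_1(x,\nabla u(x))\,dx\qquad\text{for } u\in W^{1,p}(\Omega),\tag{P}$$

where $\Omega\subset\mathbb R^n$ is a bounded polyhedral Lipschitz domain, $n\ge2$ and $1<p<\infty$. The integrand is coercive with $p$-growth, $\varphi_0$ is locally Lipschitz in $u$, and $\varphi_1$ is $\alpha$-Hölder in $x$, $0<\alpha\le1$; see (2.1). We write $r^\pm=\max(\pm r,0)$, and $W^{1+s,\infty}=C^{1,s}$ for $0<s\le1$.

No convexity is assumed, so the infimum need not be attained. It can be approximated on a mesh of size $d$ in two ways. The unrelaxed problem $(\mathrm P_d)$ minimizes $\Phi$ over element-wise affine functions. The relaxed problem $(\mathrm{RP}_d)$ of Roubíček [16] also carries a Young measure on each element. Roubíček proved that its energy error is $\mathcal O(d^\alpha)$, provided that some relaxed solution lies in $W^{1+\alpha,\infty}(\Omega)$. He compared this with the order $d^{1/2}$ known for $(\mathrm P_d)$ for certain integrands independent of $x$ [6, 7]. This leaves open whether the regularity hypothesis can be dropped, and how the two methods compare on one and the same class of data.

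We answer both questions. After the definitions in Sect. 2, we prove in Sect. 3 that $(\mathrm{RP}_d)$ has order $\alpha/(1+\alpha)$ with no regularity hypothesis, and order $\alpha/(1+\alpha-s)$ if a relaxed solution lies in $W^{1+s,\infty}$, $0\le s\le\alpha$. Sect. 4 contains the main construction, which gives the order $\alpha/(1+2\alpha)$ for $(\mathrm P_d)$ with no assumption on the wells or on the solution.

Sect. 5 provides matching lower bounds. The one for $(\mathrm P_d)$ holds on every quasi-uniform family of meshes. Those for $(\mathrm{RP}_d)$ hold under the transversality condition (2.3), which uniform refinement satisfies. Without (2.3) we prove a weaker bound, which still excludes the worst-case order $\alpha$ whenever $s<\alpha$. Earlier work is discussed in Sect. 6.

## 2. Relaxation and discretization of (P)

For $L\ge1$, let $\mathcal F_\alpha(L)$ be the class of pairs $\varphi=(\varphi_0,\varphi_1)$, with $\varphi_0$ Carathéodory and $\varphi_1$ continuous on $\bar\Omega\times\mathbb R^n$, such that

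$$L^{-1}|A|^p-L\le\varphi_1(x,A)\le L(1+|A|^p),\tag{2.1a}$$

$$|\varphi_1(x,A)-\varphi_1(y,A)|\le L|x-y|^\alpha(1+|A|^p),\tag{2.1b}$$

$$L^{-1}|u|^p-L\le\varphi_0(x,u)\le L(1+|u|^p),\tag{2.1c}$$

$$|\varphi_0(x,u)-\varphi_0(x,v)|\le L(1+|u|+|v|)^{p-1}|u-v|.\tag{2.1d}$$

Let $f(x,\cdot)$ be the convex envelope of $\varphi_1(x,\cdot)$, and let $\Phi^{**}$ be $\Phi$ with $f$ in place of $\varphi_1$. By the classical relaxation theorem [9], $\Phi^{**}$ attains its minimum, which equals $\inf(\mathrm P)$. We call its minimizers *relaxed solutions*. For $0\le s\le\alpha$, the subclass $\mathcal F_{\alpha,s}(L)\subset\mathcal F_\alpha(L)$ consists of those $\varphi$ having a relaxed solution with $\|u\|_{W^{1+s,\infty}(\Omega)}\le L$.

Throughout, $\{\mathcal T_d\}_{0<d\le1}$ is a *regular* family of conforming triangulations of $\Omega$. This means that every simplex $E\in\mathcal T_d$ has diameter at most $d$ and contains a ball of radius $c_0d$, with $c_0>0$ fixed. Let $U_d$ be the space of continuous element-wise affine functions and $\Pi_d$ the nodal interpolation. The discrete problems are

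$$\text{minimize}\quad\Phi(v)\qquad\text{for }v\in U_d,\tag{P$_d$}$$

$$\left.\begin{array}{ll}\text{minimize}&\displaystyle\int_\Omega\varphi_0(x,v)\,dx+\sum_{E\in\mathcal T_d}\int_E\int_{\mathbb R^n}\varphi_1(x,A)\,\nu_E(dA)\,dx\\[2mm] \text{subject to}&v\in U_d,\quad\displaystyle\int A\,\nu_E(dA)=\nabla v|_E\ \text{ for all }E,\end{array}\right\}\tag{RP$_d$}$$

where the $\nu_E$ are probability measures with finite $p$-th moments. The latter is the scalar case of the scheme in [16], written in terms of the classical Young measures that represent its solutions; cf. [16, Sect. 4]. Put

$$\mathcal E_d(\varphi)=\min(\mathrm P_d)-\inf(\mathrm P),\qquad\bar{\mathcal E}_d(\varphi)=\inf(\mathrm{RP}_d)-\inf(\mathrm P).\tag{2.2}$$

Jensen's inequality and the choice of Dirac measures give $0\le\bar{\mathcal E}_d\le\mathcal E_d$.

For an interior face $F$, let $n_F$ be a unit normal and $|F|$ the area. Some of our lower bounds assume that there are a unit vector $\tau$ and $0<\kappa\le1$ with

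$$|\tau\cdot n_F|\ge\kappa\quad\text{for all interior faces $F$ of all }\mathcal T_d.\tag{2.3}$$

This holds whenever only finitely many normals occur, as under repeated uniform (Freudenthal) refinement of one triangulation.

Positive constants $c,C$ may depend on $\Omega,p,\alpha,s,L,c_0$, and on $\kappa$ when (2.3) is assumed. They never depend on $d$ or on the particular $\varphi$.

## 3. Error estimates for $(\mathrm{RP}_d)$

In Sects. 3 and 4 we fix $\varphi\in\mathcal F_\alpha(L)$ and a relaxed solution $u$. Adding constants does not change (2.2), so we assume $\varphi_1\ge|A|^p/L$ and $\varphi_0\ge|u|^p/L$. Comparison with the zero function gives $\|u\|_{W^{1,p}(\Omega)}\le C$.

**Lemma 3.1.** *For all $x\in\bar\Omega$ and $B\in\mathbb R^n$ there is a convex combination $B=\sum t_kA_k$ of at most $n+1$ vectors with*

$$f(x,B)=\sum t_k\varphi_1(x,A_k),\qquad|A_k|\le C(1+|B|).\tag{3.1}$$

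*Moreover, $|A|^p/L\le f(x,A)\le C(1+|A|^p)$ and*

$$|f(x,A)-f(y,B)|\le C(1+|A|+|B|)^{p-1}|A-B|+C|x-y|^\alpha(1+|A|^p).\tag{3.2}$$

**Proof.** The growth bounds are clear. Together with convexity they give (3.2) for $x=y$. An optimal convex combination exists by Carathéodory's theorem and superlinear growth [9]. Each $A_k$ with $t_k>0$ is a point where $\varphi_1(x,\cdot)$ touches an affine function supporting $f(x,\cdot)$ at $B$. Hence
$$|A_k|^p\le C(1+|B|)^p+C(1+|B|)^{p-1}|A_k|,$$
which proves (3.1). Using the combination that is optimal at $x$ as a competitor at $y$, and conversely, we obtain the Hölder estimate in (3.2) from (2.1b). $\square$

We will mollify with a kernel of unbounded support, so we need to control the energy near $\partial\Omega$.

**Lemma 3.2.** *The function $u$ has an extension to $\mathbb R^n$ with $\|u\|_{W^{1,p}(\mathbb R^n)}\le C$ and*

$$\int_{\{0<\operatorname{dist}(y,\Omega)<t\}}(1+|\nabla u|^p)\,dy\le C(t^\alpha+t^n)\qquad\text{for all }t>0.\tag{3.3}$$

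**Proof.** Let $\Omega_t=\{x\in\Omega;\ \operatorname{dist}(x,\partial\Omega)<t\}$. Since $\Omega$ is Lipschitz, there is a field $X\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ such that, for all small $t>0$, the diffeomorphism $\Psi_t=\mathrm{id}+tX$ maps $\Omega$ into $\Omega\setminus\Omega_t$; see [10, Sect. 2]. We have $\|u\circ\Psi_t-u\|_{L^p(\Omega)}\le Ct$ and $\nabla\Psi_t=I+\mathcal O(t)$. Thus (2.1d), (3.2) and a change of variables give
$$\Phi^{**}(u\circ\Psi_t)\le\Phi^{**}(u)-\int_{\Omega\setminus\Psi_t(\Omega)}f(y,\nabla u)\,dy+Ct^\alpha.$$
By minimality, $\int_{\Omega_t}|\nabla u|^p\le Ct^\alpha$. The trace inequality also gives $\int_{\Omega_t}|u|^p\le Ct$.

Extend $u$ by reflection in Lipschitz charts and a partition of unity. The integral of $|\nabla u|^p$ over the outer layer of width $t$ is then at most $C\int_{\Omega_{Ct}}(|u|^p+|\nabla u|^p)$. This proves (3.3) for small $t$. For the other $t$ it follows from the bound on the norm. $\square$

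If $\varphi\in\mathcal F_{\alpha,s}(L)$, we take the regular solution instead, and extend it with bounded $W^{1+s,\infty}(\mathbb R^n)$-norm and support in a fixed ball. Then (3.3) is immediate.

Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, and let $\rho_\varepsilon=\varepsilon^{-n}\rho(\cdot/\varepsilon)$ with $d\le\varepsilon\le1$. The property of this kernel that we need is

$$|\nabla\rho_\varepsilon|\le\rho_\varepsilon/\varepsilon.\tag{3.4}$$

Define
$$u_\varepsilon=\rho_\varepsilon*u,\qquad M=\big(\rho_\varepsilon*(1+|\nabla u|^p)\big)^{1/p},\qquad g(x)=\int_{\mathbb R^n}\rho_\varepsilon(x-y)f(x,\nabla u(y))\,dy.$$
Then $M\ge1$ and $\int_\Omega M^p\le C$. By Jensen's inequality and (3.4),

$$|\nabla u_\varepsilon|\le M,\qquad|\nabla^2u_\varepsilon|\le M/\varepsilon,\qquad M(x)\le e^{|x-y|/\varepsilon}M(y).\tag{3.5}$$

**Lemma 3.3.** *If $|v-u_\varepsilon|\le K\varepsilon M$ on $\Omega$, then, with $C$ depending also on $K$,*
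$$\int_\Omega\varphi_0(x,v)+g(x)\,dx\le\inf(\mathrm P)+C\varepsilon^\alpha.$$

**Proof.** We have $\|v-u\|_{L^p(\Omega)}\le C\varepsilon$, so (2.1d) gives $\int\varphi_0(x,v)\le\int\varphi_0(x,u)+C\varepsilon$. By (3.2) and $f\ge0$, the points $y\in\Omega$ contribute at most $\int_\Omega f(y,\nabla u)\,dy+C\varepsilon^\alpha$ to $\int_\Omega g$. The remaining points contribute at most
$$C\int_{\mathbb R^n\setminus\Omega}e^{-\operatorname{dist}(y,\Omega)/(2\varepsilon)}(1+|\nabla u|^p)\,dy\le\frac C\varepsilon\int_0^\infty e^{-t/(2\varepsilon)}(t^\alpha+t^n)\,dt\le C\varepsilon^\alpha,$$
where we used (3.3). $\square$

**Proposition 3.4.** *If $\varphi\in\mathcal F_\alpha(L)$, then $\bar{\mathcal E}_d(\varphi)\le Cd^{\alpha/(1+\alpha)}$. If $\varphi\in\mathcal F_{\alpha,s}(L)$ with $0\le s\le\alpha$, then $\bar{\mathcal E}_d(\varphi)\le Cd^{\alpha/(1+\alpha-s)}$.*

**Proof.** Put $s=0$ in the first case. In both cases $|\nabla^2u_\varepsilon|\le C\varepsilon^{s-1}M$. By (3.5), $v=\Pi_du_\varepsilon$ satisfies
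$$|v-u_\varepsilon|\le CdM,\qquad|\nabla v-\nabla u_\varepsilon|\le Cd\varepsilon^{s-1}M\le CM.$$
Choose $x_E\in E$, and let $\nu_E$ be the measure given by (3.1) at $(x_E,\nabla v|_E)$. For $x\in E$, (2.1b) and (3.2) yield
$$\int\varphi_1(x,A)\,\nu_E(dA)\le f(x,\nabla u_\varepsilon(x))+C(d^\alpha+d\varepsilon^{s-1})M(x)^p.$$
Jensen's inequality gives $f(x,\nabla u_\varepsilon)\le g(x)$. Hence $\bar{\mathcal E}_d\le C(\varepsilon^\alpha+d\varepsilon^{s-1})$ by Lemma 3.3. Take $\varepsilon=d^{1/(1+\alpha-s)}$. $\square$

## 4. Error estimates for $(\mathrm P_d)$

**Proposition 4.1.** *If $\varphi\in\mathcal F_\alpha(L)$, then $\mathcal E_d(\varphi)\le Cd^{\alpha/(1+2\alpha)}$.*

Here the Young measure has to be realized by gradients. The optimal combinations (3.1) may depend discontinuously on $B$, so we first replace them by nearly optimal ones with fixed atoms and Lipschitz weights. The selection resembles the quantitative Steinitz theorem [1] and uses Auerbach's choice of a basis of maximal volume.

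**Lemma 4.2.** *There is a finite family of vectors $A_i$, points $z_i\in\bar\Omega$ and $(C/\varepsilon)$-Lipschitz functions $\theta_i:\bar\Omega\to[0,1]$ such that*

a) *$|A_i|\le CM(z_i)$, and $\theta_i(x)=0$ for $|x-z_i|\ge\varepsilon$,*

b) *each ball of radius $2\varepsilon$ contains $z_i$ for at most $C$ indices $i$,*

c) *on $\bar\Omega$,*

$$\sum_i\theta_i=1,\qquad\sum_i\theta_iA_i=\nabla u_\varepsilon,\qquad\sum_i\theta_i\,\varphi_1(\cdot,A_i)\le g+C\varepsilon^\alpha M^p.\tag{4.1}$$

**Proof.** Fix $z\in\bar\Omega$ and put
$$\mu=\rho_\varepsilon(z-y)\,dy,\qquad Y(y)=\big(\nabla u(y),f(z,\nabla u(y))\big)\in\mathbb R^{n+1},\qquad\bar Y=\rho_\varepsilon*Y.$$
Since $Y\in L^1(\mu)$, the set
$$Z=\Big\{\int\zeta Y\,d\mu;\ \ |\zeta|\le1,\ \int\zeta\,d\mu=0\Big\}$$
is compact and symmetric. Each point of $\bar Y(z)+Z$ is the mean of $Y$ under a probability measure $(1+\zeta)\mu\le2\mu$. It therefore has the form $(B,h)$ with

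$$|B|\le2M(z),\qquad f(z,B)\le h.\tag{4.2}$$

Choose a basis $Z_1,\dots,Z_N\in Z$ of the span of $Z$, $0\le N\le n+1$, whose parallelepiped has maximal volume. By Cramer's rule, every element of $Z$ has coordinates in $[-1,1]$ in this basis.

By (3.4), the density $\rho_\varepsilon(x-y)/\rho_\varepsilon(z-y)$ is $(3/\varepsilon)$-Lipschitz in $x$ on the ball $|x-z|\le\varepsilon$, uniformly in $y$. Its $\mu$-integral is $1$. Hence $\bar Y(x)-\bar Y(x')\in3\varepsilon^{-1}|x-x'|\,Z$ on this ball. It follows that $\bar Y(x)=\bar Y(z)+\sum b_k(x)Z_k$, where the $b_k$ are $(3/\varepsilon)$-Lipschitz and vanish at $z$. For $|x-z|\le r:=\varepsilon/(3n+3)$ we thus have the convex combination
$$\bar Y(x)=\Big(1-\sum_k|b_k(x)|\Big)\bar Y(z)+\sum_k\Big[b_k^+(x)\big(\bar Y(z)+Z_k\big)+b_k^-(x)\big(\bar Y(z)-Z_k\big)\Big].$$

It involves at most $2n+3$ fixed points $(B,h)$, all satisfying (4.2). Split each $B$ according to (3.1) at $z$. This gives at most $(2n+3)(n+1)$ fixed atoms of length at most $CM(z)$, with $(C/\varepsilon)$-Lipschitz weights. Their mean is $\nabla u_\varepsilon(x)$, and the mean of $\varphi_1(z,\cdot)$ is at most the last component of $\bar Y(x)$. By (2.1b), (3.2) and (3.5), replacing $z$ by $x$ in $\varphi_1$ and $f$ costs at most $C\varepsilon^\alpha M(x)^p$. So (4.1) holds for $x\in\bar\Omega$ with $|x-z|\le r$.

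Finally, let $z$ run through a maximal $(r/2)$-separated subset of $\bar\Omega$. Normalize the functions $(r-|x-z|)^+$ to a partition of unity on $\bar\Omega$, and multiply the local weights by it. The partition is $(C/\varepsilon)$-Lipschitz, and a)–c) follow. $\square$

Put
$$\lambda=\sqrt{d\varepsilon},\qquad\delta=\lambda/\varepsilon=d/\lambda\le1,$$
and choose numbers $\lambda_i\in[\lambda M(z_i),2\lambda M(z_i)]$ with pairwise irrational ratios. With $\{\cdot\}$ denoting the fractional part, define on $\bar\Omega\times\mathbb R$

$$\Lambda(x,t)=(1+\delta)\big(t-u_\varepsilon(x)\big)-\sum_i\theta_i(x)\,\lambda_i\Big\{\frac{t-A_i\cdot x}{\lambda_i}\Big\}.\tag{4.3}$$

As a function of $t$, $\Lambda$ is right-continuous and strictly increasing, with slope $\delta$ between its jumps. The $i$-th term jumps up by $\theta_i(x)\lambda_i$ on the hyperplanes
$$t=\ell_{ik}(x):=A_i\cdot x+k\lambda_i,\qquad k\in\mathbb Z.$$

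Our competitors are the level surfaces
$$v_\sigma(x)=\min\{t;\ \Lambda(x,t)\ge\sigma\},\qquad\sigma\in\mathbb R,$$
and we will average over $\sigma$, as in the lifting of scalar problems to subgraphs [15]. Since $\Lambda(x,v_\sigma(x)-0)\le\sigma\le\Lambda(x,v_\sigma(x))$, we have

$$\Big|v_\sigma-\frac\sigma{1+\delta}-u_\varepsilon\Big|\le\sum_i\theta_i\lambda_i\le C\lambda M.\tag{4.4}$$

**Lemma 4.3.** *Let $x_0\in E\in\mathcal T_d$ and $M_0=M(x_0)$. Every $v_\sigma$ is $CM_0$-Lipschitz on $E$, and*

$$\limsup_{T\to\infty}\frac1T\int_0^T\varphi_1\big(x_0,\nabla\Pi_dv_\sigma|_E\big)\,d\sigma\le\sum_i\theta_i(x_0)\varphi_1(x_0,A_i)+C\delta M_0^p.\tag{4.5}$$

**Proof.** Let $I$ be the set of indices with $\theta_i\not\equiv0$ on $E$. Only these occur below. By Lemma 4.2 and (3.5),
$$\#I\le C,\qquad|A_i|\le CM_0,\qquad c\lambda M_0\le\lambda_i\le C\lambda M_0\quad(i\in I).$$

*The Lipschitz bound.* Away from the hyperplanes, (4.1) gives
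$$\nabla_x\Lambda=-\delta\nabla u_\varepsilon-\sum_{i\in I}\lambda_i\Big\{\frac{t-A_i\cdot x}{\lambda_i}\Big\}\nabla\theta_i.$$
Thus, over $E$ and away from the hyperplanes, $\Lambda$ is locally $C\delta M_0$-Lipschitz in $x$. Take $x\ne x'$ in $E$ and follow the segment from $(x,t)$ to $(x',t+C_1M_0|x-x'|)$, with $C_1$ large. All the functions $t-A_i\cdot x$ increase along it, so every jump of $\Lambda$ is upward. Between the jumps, $\Lambda$ is nondecreasing because $\partial_t\Lambda=\delta$. Hence $v_\sigma(x')\le v_\sigma(x)+C_1M_0|x-x'|$. Regularity of the mesh then gives $|\nabla\Pi_dv_\sigma|\le CM_0$ on $E$.

*Most level surfaces are flat over $E$.* Call $(i,k)$ isolated if
$$|\ell_{ik}(x_0)-\ell_{jl}(x_0)|>d\,|A_i-A_j|\qquad\text{for all }j\in I\setminus\{i\},\ l\in\mathbb Z.$$
Since $\lambda_i/\lambda_j$ is irrational, the sequence $(k\lambda_i)_{k\in\mathbb N}$ is equidistributed modulo $\lambda_j$. For fixed $i$, the non-isolated $k\in\mathbb N$ therefore have upper density at most
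$$\sum_{j\in I\setminus\{i\}}2d\,|A_i-A_j|/\lambda_j\le C\delta.$$

An isolated hyperplane meets no other one over $E$. The two one-sided values of $\Lambda$ on it,
$$\Lambda^+(x)=\Lambda(x,\ell_{ik}(x)),\qquad\Lambda^-(x)=\Lambda^+(x)-\theta_i(x)\lambda_i,$$
are consequently $CM_0$-Lipschitz on $E$. If $\sigma$ lies in the possibly empty interval $J_{ik}=(\max_E\Lambda^-,\min_E\Lambda^+)$, then $v_\sigma=\ell_{ik}$ on all of $E$. In particular, the intervals belonging to different isolated pairs are disjoint. Moreover,
$$|J_{ik}|\ge\theta_i(x_0)\lambda_i-CM_0d\ge\lambda_i\big(\theta_i(x_0)-C\delta\big),$$
and $J_{ik}$ lies within a distance independent of $k$ from $(1+\delta)k\lambda_i$. So the union $S_i$ of the $J_{ik}$ over the isolated $k$ has lower density in $(0,\infty)$ at least
$$\frac{(\theta_i(x_0)-C\delta)^+(1-C\delta)^+}{1+\delta}\ge\theta_i(x_0)-C'\delta.$$

*The energy.* Let $K=CM_0^p$ bound both the integrand in (4.5) and the numbers $\varphi_1(x_0,A_i)\ge0$, $i\in I$. The sets $S_i$ are disjoint, and $\nabla\Pi_dv_\sigma|_E=A_i$ for $\sigma\in S_i$. Hence
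$$K-\varphi_1\big(x_0,\nabla\Pi_dv_\sigma|_E\big)\ge\sum_{i\in I}\mathbf 1_{S_i}(\sigma)\big(K-\varphi_1(x_0,A_i)\big).$$
The left side is measurable, since the nodal values of $v_\sigma$ are monotone in $\sigma$. Averaging over $(0,T)$ and taking the lower limit gives (4.5). $\square$

**Proof of Proposition 4.1.** Integrate (4.5) over $x_0\in\Omega$. The means are dominated by $CM^p$, so Fatou's lemma and (4.1) provide a level $\sigma$ with
$$\int_\Omega\varphi_1(x,\nabla\Pi_dv_\sigma)\,dx\le\int_\Omega g\,dx+C(\varepsilon^\alpha+\delta).$$
Put $v=\Pi_dv_\sigma-\sigma/(1+\delta)\in U_d$. By (4.4) and the Lipschitz bound, $|v-u_\varepsilon|\le C\varepsilon M$. Lemma 3.3 now gives $\mathcal E_d\le C(\varepsilon^\alpha+\sqrt{d/\varepsilon})$. Take $\varepsilon=d^{1/(1+2\alpha)}$. $\square$

## 5. Some lower bounds

We use the known principle that a mesh not aligned with the wells acts as a surface energy [8, 14, 17]. The orthonormal basis $e_1,\dots,e_n$ will be chosen in each proof, with $e_n=\tau$ whenever (2.3) is assumed. In this section $A_1,\dots,A_n$ denote the components of $A$.

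Write $\Delta_hv=v(\cdot+h)-v$, and let $[\nabla v]_F$ be the jump of $\nabla v$ across $F$. For $0<\kappa\le1$ put

$$w_\kappa(A)=\min\{1,|A_n|/\kappa\}+(|A|^p-1)^+.\tag{5.1}$$

We always have $|A_n|\le w_\kappa(A)$ and $|A|\le1+w_\kappa(A)$. If $|A_n|>\kappa$, then $w_\kappa(A)\ge\max(1,|A|)$.

**Lemma 5.1.** *Let $v\in U_d$, let $\mathcal S$ be a set of interior faces with $|e_n\cdot n_F|\ge\kappa$, and put $V=\sum_{F\in\mathcal S}|F|\,|[\nabla v]_F|$. With $C$ independent of $\kappa$,*

$$V\le\frac C{\kappa d}\|\partial_nv\|_{L^1(\Omega)},\qquad V\le\frac Cd\int_\Omega w_\kappa(\nabla v)\,dx.\tag{5.2}$$

*If $G$ is measurable and the segments $[x,x+\lambda e_1]$, $x\in G$, lie in $\Omega$ and meet no face outside $\mathcal S$, then*

$$\|\Delta_{\lambda e_1}\nabla v\|_{L^1(G)}\le\lambda V,\qquad\|\partial_1v-\lambda^{-1}\Delta_{\lambda e_1}v\|_{L^1(G)}\le\lambda V.\tag{5.3}$$

**Proof.** Let $A,A'$ be the gradients on the two sides of $F\in\mathcal S$. Their difference is parallel to $n_F$, so $|A-A'|\le(|A_n|+|A_n'|)/\kappa$. If both $|A_n|$ and $|A'_n|$ are at most $\kappa$, this is at most $w_\kappa(A)+w_\kappa(A')$. If, say, $|A_n|>\kappa$, then $|A|+|A'|\le2w_\kappa(A)+w_\kappa(A')$. Since $|F|\le C|E|/d$ for each face of $E$, summation gives (5.2).

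The points $x$ whose segment crosses $F$ have measure at most $\lambda|F|$, which gives the first inequality in (5.3). Averaging it over the shifts $te_1$, $0<t<\lambda$, gives the second. $\square$

Fix a ball $D$ whose concentric double $2D$ lies in $\Omega$, and put
$$\gamma(t)=\max\{-1,\min\{1,2\sin\pi t\}\},\qquad a(t)=2\sin\pi t-\gamma(t),\qquad\Gamma(t)=\int_0^t\gamma.$$
Both $a$ and $\gamma$ are Lipschitz, are bounded by $1$, and change sign under $t\mapsto t+1$. Moreover, $\gamma=\operatorname{sign}a$ where $a\neq0$, and $\Gamma$ is 2-periodic with $0\le\Gamma\le1$. For small $\varepsilon$, the sets
$$G_j=\{x\in D;\ a(x_j/\varepsilon)\ge1/2\}$$
have measure at least $c$, whatever the orientation of the axes. In the next two propositions, $L$ is any sufficiently large constant, with a threshold depending only on $p$.

**Proposition 5.2.** *For every regular family and every small $d$ there is $\varphi\in\mathcal F_\alpha(L)$ whose only relaxed solution is $u=0$ and for which*
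$$\mathcal E_d(\varphi)\ge c\,d^{\alpha/(1+2\alpha)}.$$

**Proof.** Choose $e_n$ parallel to no face of $\mathcal T_d$, and then $\kappa>0$ with $|e_n\cdot n_F|\ge\kappa$ for all its faces. No constant below depends on this $\kappa$. Put $\varepsilon=d^{1/(1+2\alpha)}$, $\varphi_0=|u|^p$ and $\varphi_1=w_\kappa+\psi_\varepsilon$, where

$$\psi_\varepsilon(x,A)=\varepsilon^\alpha\Big(a^+(x_n/\varepsilon)\,|A_1|+a^-(x_n/\varepsilon)\,\big||A_1|-1\big|\Big).\tag{5.4}$$

Then (2.1) holds uniformly in $\varepsilon$ and $\kappa$. For each $x$, the nonnegative function $\varphi_1(x,\cdot)$ vanishes at $0$ or at both of $\pm e_1$. Thus $f(x,0)=0$, $\inf(\mathrm P)=0$, and $u=0$ is the only relaxed solution.

Let $v\in U_d$. For a.e. $x\in G_n$,
$$1\le|\partial_1v(x)|+\big||\partial_1v(x+\varepsilon e_n)|-1\big|+|\Delta_{\varepsilon e_n}\partial_1v(x)|.$$
Since $a^+(x_n/\varepsilon)=a^-(x_n/\varepsilon+1)\ge1/2$ there, integration gives
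$$c\le4\varepsilon^{-\alpha}\Phi(v)+\|\Delta_{\varepsilon e_n}\partial_1v\|_{L^1(D)}.$$
Apply Lemma 5.1 with all interior faces and $\lambda=\sqrt{d\varepsilon}$, on $D$ and on $D+\varepsilon e_n$. The last norm is at most
$$2\lambda V+\frac1\lambda\|\Delta_{\lambda e_1}\Delta_{\varepsilon e_n}v\|_{L^1(D)}\le2\lambda V+\frac{2\varepsilon}\lambda\|\partial_nv\|_{L^1(\Omega)}\le C\sqrt{\varepsilon/d}\;\Phi(v).$$
As $\sqrt{\varepsilon/d}=\varepsilon^{-\alpha}$, we conclude that $\Phi(v)\ge c\varepsilon^\alpha$. $\square$

**Proposition 5.3.** *Let $0\le s\le\alpha$. For every small $d$ there is $\varphi\in\mathcal F_{\alpha,s}(L)$ such that*

a) *$\bar{\mathcal E}_d(\varphi)\ge c\,d^{\alpha/(1+\alpha-s)}$, if the family satisfies (2.3),*

b) *$\bar{\mathcal E}_d(\varphi)\ge c\,d^{2\alpha/(2+\alpha-s)}$, for an arbitrary regular family.*

**Proof.** Let $\vartheta(r)=\min\{2,(1-r)^+\}$. Take $\varphi_0=(|u|^p-1)^+$ and $\varphi_1=w_1+\psi_\varepsilon$, where now

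$$\psi_\varepsilon(x,A)=\varepsilon^\alpha\Big((|r|-1)^++a^+(x_1/\varepsilon)\,\vartheta(r)+a^-(x_1/\varepsilon)\,\vartheta(-r)\Big),\qquad r=\varepsilon^{-s}A_1.\tag{5.5}$$

Since $s\le\alpha$ and $\vartheta$ is bounded, (2.1) holds uniformly in $\varepsilon\le1$. The function $u(x)=\varepsilon^{1+s}\Gamma(x_1/\varepsilon)$ has zero energy and uniformly bounded $W^{1+s,\infty}$-norm. Hence $\varphi\in\mathcal F_{\alpha,s}(L)$ and $\inf(\mathrm P)=0$.

Let $(v,\nu)$ be admissible for $(\mathrm{RP}_d)$, with energy $J$. We have $(1-r)^+\le\vartheta(r)+(|r|-1)^+$ and $|a|\le1$. Jensen's inequality therefore gives
$$\|\partial_nv\|_{L^1(\Omega)}\le J,\qquad\varepsilon^\alpha\int_\Omega a^\pm(x_1/\varepsilon)\,(1\mp\varepsilon^{-s}\partial_1v)^+\,dx\le J.$$
Let $\mathcal S$ consist of the interior faces with $|e_n\cdot n_F|\ge\kappa$. Let $G$ consist of those $x\in G_1$ for which $[x,x+\varepsilon e_1]$ meets no other face. Integrate over $G$ the identity
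$$2=\big(1-\varepsilon^{-s}\partial_1v(x)\big)+\big(1+\varepsilon^{-s}\partial_1v(x+\varepsilon e_1)\big)-\varepsilon^{-s}\Delta_{\varepsilon e_1}\partial_1v(x).$$
By Lemma 5.1,

$$2|G|\le\Big(4\varepsilon^{-\alpha}+\frac{C\varepsilon^{1-s}}{\kappa d}\Big)J.\tag{5.6}$$

Under (2.3) we have $G=G_1$, and $\varepsilon=d^{1/(1+\alpha-s)}$ gives a).

For b), take $\varepsilon=d^{2/(2+\alpha-s)}$ and $\kappa=c_1d/\varepsilon$ with $0<c_1\le1$. The faces have total area at most $C/d$, and a uniformly random unit vector $e_n$ satisfies $|e_n\cdot n_F|<\kappa$ with probability at most $C\kappa$. So for some $e_n$ the faces outside $\mathcal S$ have total area at most $C\kappa/d$. Then $|G_1\setminus G|\le C\kappa\varepsilon/d=Cc_1$. For a small fixed $c_1$ we get $|G|\ge c$, and (5.6) gives $J\ge c\varepsilon^\alpha$. $\square$

These integrands depend on $d$. The exponents cannot be improved for a fixed problem either.

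**Corollary 5.4.** *Assume (2.3), let $0\le s\le\alpha$, and let $\omega(d)>0$ tend to $0$ as $d\to0$. For some $L$ there are $\varphi\in\mathcal F_\alpha(L)$, with relaxed solution $0$, and $\tilde\varphi\in\mathcal F_{\alpha,s}(L)$ such that*
$$\limsup_{d\to0}\frac{\mathcal E_d(\varphi)}{\omega(d)\,d^{\alpha/(1+2\alpha)}}=\limsup_{d\to0}\frac{\bar{\mathcal E}_d(\tilde\varphi)}{\omega(d)\,d^{\alpha/(1+\alpha-s)}}=+\infty.$$

**Proof.** Choose disjoint compact intervals $I_j$, balls $D_j$ with $2D_j\subset\Omega$, and functions $\chi_j\ge0$ supported in the interior of $I_j$. We require that $\chi_j(x_1)$ be a positive constant on $2D_j$ and that $\sum_j\|\chi_j\|_{C^{0,1}}\le1$. In the examples of Propositions 5.2 and 5.3a, both taken with the $\tau$ and $\kappa$ of (2.3), replace $\psi_\varepsilon$ by
$$\sum_j\chi_j(x_1)\,\psi_{\varepsilon_j}(x,A),$$
where $\varepsilon_j$ corresponds to a small mesh size $d_j$. This preserves (2.1).

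In the first example, $0$ is still a relaxed solution of zero energy. In the second, for small $\varepsilon_j$ there is an interval $I_j'$ with endpoints in $2\varepsilon_j\mathbb Z$ and $\operatorname{supp}\chi_j\subset I_j'\subset I_j$. Put $u=\varepsilon_j^{1+s}\Gamma(x_1/\varepsilon_j)$ for $x_1\in I'_j$, and $u=0$ elsewhere. Both $\Gamma$ and $\gamma$ vanish on $2\mathbb Z$, so $u\in W^{1+s,\infty}$, and its energy is zero.

Let $\beta$ be the relevant exponent. The preceding proofs, applied on $D_j$, bound the error at $d_j$ from below by $c_jd_j^\beta$. Here $c_j>0$ does not depend on the sequence $(d_k)$, provided $d_j$ is small enough. Choose $d_j\to0$ so that also $\omega(d_j)\le c_j/j$. $\square$

In three dimensions, one explicit double-well problem attains the worst order of $(\mathrm P_d)$ for $\alpha=1$ at every mesh size. Its wells are $\pm(1,-x_3,0)$. The planes orthogonal to them form a contact structure, so no laminate can follow them.

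**Proposition 5.5.** *Let $n=3$, $p=2$, $q\in\{1,2\}$, and assume (2.3) with $\tau=e_3$. Put $\varphi_0=u^2$ and*

$$\varphi_1(x,A)=(|A_1|-1)^2+(A_2+x_3A_1)^2+A_3^2+|A_2+x_3A_1|^q+|A_3|.\tag{5.7}$$

*Then $\varphi\in\mathcal F_1(L)$ for some $L$, the only relaxed solution is $u=0$, and for all small $d$*
$$c\,d^{q/(2q+1)}\le\mathcal E_d(\varphi)\le C\,d^{q/(2q+1)},\qquad\bar{\mathcal E}_d(\varphi)\le Cd^q.$$

**Proof.** Conditions (2.1) hold because $x_3$ is bounded. The midpoint of the wells is $0$, so $\inf(\mathrm P)=0$ and the relaxed solution is $0$. For $(\mathrm{RP}_d)$, take $v=0$ and give mass $1/2$ to each of the two wells at some point of $E$. The energy is at most $Cd^q$.

For the upper bound on $\mathcal E_d$, put $h=d^{1/(2q+1)}$, $\lambda=h^{q+1}$ and
$$v(x)=\min\big\{\operatorname{dist}(x_1-khx_2,\lambda\mathbb Z),\ \operatorname{dist}(x_3,h\mathbb Z)\big\}\qquad\text{for }kh\le x_3\le(k+1)h,\ k\in\mathbb Z.$$
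This function is $C$-Lipschitz on $\Omega$ and bounded by $\lambda$. Outside elements of total measure at most $C(\lambda/h+d/\lambda)$, it is element-wise affine with gradient $\pm(1,-kh,0)$. Hence
$$\Phi(\Pi_dv)\le C(\lambda^2+h^q+\lambda/h+d/\lambda)\le Ch^q.$$

For the lower bound we use the commutator argument of Hörmander [13]. Let $v\in U_d$ and $\Phi(v)\le J$, with $J>0$ small. Then
$$\|\partial_3v\|_{L^1(\Omega)}\le J,\qquad\|\partial_2v+x_3\partial_1v\|_{L^1(\Omega)}\le CJ^{1/q},\qquad\|\partial_1v\|_{L^1(D)}\ge|D|/2.$$
The flows $X_t(x)=x+te_3$ and $Y_r(x)=x+r(x_3,1,0)$ preserve volume and satisfy
$$Y_{-r}X_{-t}Y_rX_t(x)=x+rt\,e_1.$$
Integrating along these four segments gives, for small $r,t>0$,
$$\|\Delta_{rte_1}v\|_{L^1(D)}\le2tJ+CrJ^{1/q}.$$
Lemma 5.1 with $\lambda=rt$ now yields
$$\frac{|D|}2\le\frac{2J}r+\frac{CJ^{1/q}}t+\frac{C\,rtJ}d.$$
Take $r=KJ$ and $t=KJ^{1/q}$, with $K$ fixed so large that the first two terms sum to at most $|D|/4$. This is allowed for all $J$ below a fixed threshold, and it gives $J^{2+1/q}\ge cd$. $\square$

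## 6. A comparison and concluding remarks

For large $L$, the worst-case errors are bounded above and below by multiples of $d^\beta$, with $\beta$ as in the table. The lower bounds in the last column assume (2.3).

| Class of data | $(\mathrm P_d)$ | $(\mathrm{RP}_d)$ |
|---|---|---|
| $\mathcal F_\alpha(L)$ | $\alpha/(1+2\alpha)$ | $\alpha/(1+\alpha)$ |
| $\mathcal F_{\alpha,s}(L)$, $0\le s<\alpha$ | $\alpha/(1+2\alpha)$ | $\alpha/(1+\alpha-s)$ |
| $\mathcal F_{\alpha,\alpha}(L)$ | $\alpha/(1+2\alpha)$ | $\alpha$ |

The upper bound in the last entry is Roubíček's [16, Sect. 5], under slightly different data qualifications. His regularity hypothesis cannot be lowered within the scale $W^{1+s,\infty}$. For $s=0$, the function $\tilde\varphi_1$ in Corollary 5.4 is a sum of four products of a Hölder function of $x$ and a locally Lipschitz function of $A$. It belongs to the space $H_\alpha\cap H_{\rm Lip}$ of [16]. With $p>n$, it therefore meets all the data qualifications made there and has a Lipschitz solution, and yet the estimate $\mathcal O(d^\alpha)$ fails.

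The table also shows that relaxation improves the worst-case order without any regularity. Regularity of the relaxed solution improves that order further for $(\mathrm{RP}_d)$, but not at all for $(\mathrm P_d)$. For Lipschitz data the orders are $1/3$ for $(\mathrm P_d)$, and between $1/2$ and $1$ for $(\mathrm{RP}_d)$.

Later analyses of relaxed scalar problems [2, 4, 5] rely on additional structure of the convex envelope, and their a priori rates require regularity. The balance between mollification and interpolation in Proposition 3.4 is familiar from total-variation minimization [18]. What is added here is that this balance is optimal for every $s$.

For $(\mathrm P_d)$, the order $d^{1/2}$ of Chipot and Collins [6, 7] and the sharp scaling laws in [8, 12, 17] concern fixed wells and Dirichlet conditions. Proposition 5.5 with $q=2$ shows that $d^{1/2}$ can fail for moving wells, even if the integrand is polynomial in $x$. Moving wells are studied in [11] from the different viewpoint of sharp-interface limits. The closest predecessor of Proposition 4.1 is the work of Brighi and Chipot [3], who estimated the energy error for scalar integrands depending on $x$. We claim no priority for special cases of the upper bound that their results may cover. To our knowledge, the exact orders in the table had not been determined.

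We have not treated Dirichlet conditions or wells depending on $u$. On regular families violating (2.3), we have located the worst-case order of $(\mathrm{RP}_d)$ only between $\alpha/(1+\alpha-s)$ and $2\alpha/(2+\alpha-s)$. We also do not know whether $2/5$ is the worst order of $(\mathrm P_d)$ for integrands that are smooth in $x$.

## References

[1] I. Bárány, M. Katchalski, J. Pach: Quantitative Helly-type theorems, Proc. Amer. Math. Soc. 86 (1982) 109–114.

[2] S. Bartels: Adaptive approximation of Young measure solutions in scalar nonconvex variational problems, SIAM J. Numer. Anal. 42 (2004) 505–529.

[3] B. Brighi, M. Chipot: Approximation of infima in the calculus of variations, J. Comput. Appl. Math. 98 (1998) 273–287.

[4] C. Carstensen, P. Plecháč: Numerical solution of the scalar double-well problem allowing microstructure, Math. Comp. 66 (1997) 997–1026.

[5] C. Carstensen, T. Roubíček: Numerical approximation of Young measures in non-convex variational problems, Numer. Math. 84 (2000) 395–415.

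[6] M. Chipot: Numerical analysis of oscillations in nonconvex problems, Numer. Math. 59 (1991) 747–767.

[7] M. Chipot, C. Collins: Numerical approximations in variational problems with potential wells, SIAM J. Numer. Anal. 29 (1992) 1002–1019.

[8] M. Chipot, S. Müller: Sharp energy estimates for finite element approximations of non-convex problems. In: Variations of Domain and Free-Boundary Problems in Solid Mechanics, Kluwer, Dordrecht (1999) 317–325.

[9] I. Ekeland, R. Temam: Convex Analysis and Variational Problems, North-Holland, Amsterdam, 1976.

[10] A. Ern, J.-L. Guermond: Mollification in strongly Lipschitz domains with application to continuous and discrete de Rham complexes, Comput. Methods Appl. Math. 16 (2016) 51–75.

[11] E. Davoli, J. Deutsch, M. Friedrich, K. Stinson: Solid-solid phase transitions with space-dependent wells, arXiv:2607.15133.

[12] T. Hofmann, L. Machill, A. Rüland: On energy scaling laws for singular perturbation problems with three-well elastic $p$-energies without gauges, arXiv:2612.03823.

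[13] L. Hörmander: Hypoelliptic second order differential equations, Acta Math. 119 (1967) 147–171.

[14] A. Lorent: The regularisation of the $N$-well problem by finite elements and by singular perturbation are scaling equivalent in two dimensions, ESAIM Control Optim. Calc. Var. 15 (2009) 322–366.

[15] T. Pock, D. Cremers, H. Bischof, A. Chambolle: Global solutions of variational models with convex regularization, SIAM J. Imaging Sci. 3 (2010) 1122–1145.

[16] T. Roubíček: Numerical approximation of relaxed variational problems, J. Convex Anal. 3 (1996) 329–347.

[17] A. Rüland, C. Tissot, A. Tribuzio, C. Zillinger: On surface energies in scaling laws for singular perturbation problems for martensitic phase transitions, arXiv:2507.06773.

[18] J. Wang, B.J. Lucier: Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing, SIAM J. Numer. Anal. 49 (2011) 845–868.
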